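# What can replace the effective dimension in the balancing principle? Sharp bounds in the RKHS norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the norm of a reproducing kernel Hilbert space (RKHS), the balancing principle yields errors of order $\inf_\lambda\{\varphi(\lambda)+\sqrt{\mathcal N(\lambda)/(n\lambda)}\}$, where $\varphi$ measures smoothness and $\mathcal N$ is the effective dimension. We determine which functions $w$ can replace $\mathcal N$. We assume a bounded kernel, bounded outputs, and a target in the RKHS with a source condition covered by a finite qualification. We consider functions $w\ge1$ that vary no faster than a power with exponent below one.

Some algorithm attains the bound with $w$ at fixed confidence, uniformly over unknown source conditions, if and only if $w\gtrsim-\lambda\mathcal N'$ and $\sum_i e^{-Aw(t_i)}<\infty$ for some $A$. Here $t_i$ are the eigenvalues of the covariance operator. For non-increasing $w$ this means $w\gtrsim-\lambda\mathcal N'+\log(e+\mathcal N)$, and a balancing rule attains this bound without knowing the input distribution.

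For a fixed Gaussian kernel on a $d$-dimensional cube, with input density bounded above and below, we obtain sharp rates over intervals of Hölder exponents. Adaptation is free at fixed confidence exactly when $d\ge2$, and in mean square exactly when $d\ge3$.

*Keywords:* supervised learning, balancing principle, lower bounds, Gaussian kernel

*MSC:* 62G08, 62C20, 65J20, 68Q32

## 1. Introduction

Learning rates of spectral regularization methods, see Bauer et al. [2], are usually expressed through the effective dimension, following Caponnetto and De Vito [8]. In the RKHS norm these rates are minimax optimal for polynomially decaying eigenvalues, as shown by Blanchard and Mücke [5]. Their extension [6] to less regular spectra excludes exponential decay.

The balancing principle goes back to Lepskii [17] and was brought to learning by De Vito et al. [10]. Lu, Mathé and Pereverzev [20] combined it with the effective dimension and stressed that this quantity grows only logarithmically for smooth kernels. They derived the resulting rates [20, Cor. 5.2] and proved optimality in the $L_2$-norm [20, Thm. 5.3], but gave no lower bound in the RKHS norm. The later rules of Mücke [21], Blanchard et al. [4] and Lin [19] are also calibrated by the effective dimension, in [4] with an additional factor $\log\log n$.

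We ask how far the RKHS-norm bound of [20] can be lowered by any algorithm. Two smaller quantities take over the role of the effective dimension: its derivative with respect to $\log(1/\lambda)$ accounts for the variance, and its logarithm for adaptation. For the Gaussian kernel, their relative size depends on the input dimension, and we determine it by a lattice point count.

The closest earlier results concern inverse problems with a known operator and white noise. There the derivative just mentioned is, up to scaling, the variance of Tikhonov regularization, cf. Bissantz et al. [3]. For exponential spectra, Tsybakov [23] showed that adaptation in mean square costs a logarithm; see also Cavalier et al. [9] and Li and Werner [18]. Zhang et al. [25] give minimax rates under exponential decay and known smoothness in a related learning model. Summability conditions on weights are familiar as sufficient conditions in model selection, see Barron et al. [1], and an iterated logarithm is the price of adaptive testing in Spokoiny [22].

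Our contributions are a necessary and sufficient condition at fixed confidence for every infinite spectrum (Theorem 5.5), a matching rule for an unknown random design (Theorem 5.3 and Corollary 5.6), and the classification for Gaussian kernels (Theorem 6.1). All error bounds concern the RKHS norm.

## 2. Setup, notation and behavior of the local dimension

### 2.1. Setup and notation

Let $K$ be a measurable kernel on $X$ with $K(x,x)\le1$ and separable RKHS $\mathcal H$, whose norm we denote by $\|\cdot\|$. We observe $n$ independent pairs $(x_l,y_l)$ from a distribution $\rho$ with marginal $\rho_X$. We assume
$$|y|\le2,\qquad \mathbb E(y\mid x)=f^\dagger(x),\qquad f^\dagger\in\mathcal H .$$
Other known bounds on the kernel and the outputs are handled by scaling.

Write $K_x=K(x,\cdot)$. The covariance operator $T=\mathbb E\,K_x\otimes K_x$ is assumed to have infinitely many positive eigenvalues $1\ge t_1\ge t_2\ge\dots$, with eigenfunctions $e_i$ orthonormal in $\mathcal H$. The inner product of $L_2(\rho_X)$ is $\langle f,g\rangle_\rho=\langle Tf,g\rangle$. We put
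$$T_x=\frac1n\sum_l K_{x_l}\otimes K_{x_l},\qquad S_x^*y=\frac1n\sum_l y_lK_{x_l}.$$

For an index function $\varphi$ and a positive function $w$, let
$$e_n(\varphi,w)=\inf_{0<\lambda\le1}\left\{\varphi(\lambda)+\sqrt{\frac{w(\lambda)}{n\lambda}}\right\}.$$
The RKHS-norm bound of [20, Thm. 5.4] has order $e_n(\varphi,\mathcal N)$, where $\mathcal N(\lambda)=\operatorname{Tr}T(T+\lambda)^{-1}$.

The symbols $\lesssim$ and $\asymp$ denote inequality and equivalence up to constants independent of $n$, $\lambda$ and the eigenvalue index. For a random variable $Y$ we write $|Y|_m=(\mathbb E|Y|^m)^{1/m}$.

### 2.2. Behavior of the local dimension

We call
$$\mathcal D(\lambda)=-\lambda\mathcal N'(\lambda)=\sum_i\psi(t_i/\lambda),\qquad \psi(u)=\frac u{(1+u)^2},$$
the *local dimension*. Since
$$\psi(u)\le\min(u,1/u)\le4\psi(u),\tag{1}$$
it is a weighted count of the eigenvalues near $\lambda$. With $k(\lambda)=\#\{i:t_i\ge\lambda\}$ we have
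$$\mathcal D\le\mathcal N,\qquad k/2\le\mathcal N\le k+2\mathcal D.\tag{2}$$
Replacing $T$ by $T_x$ defines $\mathcal N_x$ and $\mathcal D_x$. Both can be computed from the kernel matrix.

If $t_i\asymp i^{-b}$ with $b>1$, then $\mathcal D\asymp\mathcal N$. If $t_i\asymp e^{-bi}$ with $b>0$, then $\mathcal D\asymp1$, whereas $\mathcal N(\lambda)\asymp\log(e/\lambda)$. The Gaussian kernel requires more work, which is done in the appendix.

**Assumption 2.1.** $X=[-1,1]^d$, $K(x,x')=e^{-\omega|x-x'|^2}$ with fixed $\omega>0$, and $\rho_X$ has a density bounded above and away from zero.

**Proposition 2.2.** *Let Assumption 2.1 hold and put $\Lambda=\log(1/\lambda)$. For small $\lambda$ the following hold.*

1. *$\mathcal N(\lambda)\asymp(\Lambda/\log\Lambda)^d$.*
2. *If $d=1$, then $\mathcal D(\lambda)\lesssim1$.*
3. *If $d\ge2$, then $\mathcal D(\lambda)\asymp\Lambda^{d-1}/(\log\Lambda)^d$. For a suitable constant $C_1>1$, the number of eigenvalues in $[\lambda,C_1\lambda]$ has the same order.*
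4. *For fixed $0<\alpha<\alpha'$, the interval $[\lambda^{\alpha'},\lambda^\alpha]$ contains at least $c\Lambda/\log\Lambda$ eigenvalues, where $c>0$.*

The candidates for replacing $\mathcal N$ are the following functions.

**Definition 2.3.** A function $w:(0,1]\to[1,\infty)$ is a *profile* with exponent $\beta\in[0,1)$ if
$$w(\lambda')\le w(\lambda)\max(\lambda/\lambda',\lambda'/\lambda)^\beta\qquad\text{for all }\lambda,\lambda'.$$

Examples, up to equivalence, are $\lambda^{-\beta}$ and positive powers of logarithms and iterated logarithms. A profile need not be monotone, but $w(\lambda)/\lambda$ is always non-increasing.

## 3. Regularization schemes and source conditions

Fix $0<q<\infty$. We consider the estimators $f_z^\lambda=g_\lambda(T_x)S_x^*y$, where
$$|g_\lambda(t)|\le\frac\gamma{t+\lambda},\qquad|1-tg_\lambda(t)|\le\gamma\Big(\frac\lambda{t+\lambda}\Big)^q\qquad(0\le t\le1,\ 0<\lambda\le1).\tag{3}$$
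Every regularization of qualification at least $q$ in the sense of [20, Def. 3.1] satisfies (3). This includes spectral cut-off, Landweber iteration, and iterated Tikhonov regularization of order at least $q$.

Let $\Phi_q$ be the set of continuous non-decreasing functions $\varphi$ on $[0,1]$ such that $\varphi(0)=0$, $\varphi(1)\le1$, and $\varphi(t)/t^q$ is non-increasing. As in Gupta and Sivananthan [12], operator monotonicity is not required. We denote by $\mathcal P(\varphi)$ the distributions of Section 2.1 with the given marginal and
$$f^\dagger\in T_\varphi=\{\varphi(T)u:\|u\|\le1\}.$$

With $\varepsilon_l=y_l-f^\dagger(x_l)$, the conditions (3) give
$$\|f^\dagger-f_z^\lambda\|\le B(\lambda)+Z(\lambda),\tag{4}$$
where
$$B(\lambda)=\gamma\|\lambda^q(T_x+\lambda)^{-q}f^\dagger\|,\qquad Z(\lambda)=\gamma\|(T_x+\lambda)^{-1}S_x^*\varepsilon\|.$$
The function $B$ is non-decreasing.

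## 4. Error estimates

The results of this section are proved in the appendix.

### 4.1. Probabilistic estimates

The first result controls the random design by the local dimension.

**Proposition 4.1.** *Let $\varphi\in\Phi_q$, $\rho\in\mathcal P(\varphi)$, $1/n\le\lambda\le1$ and $m\ge1$. With $C=C(\gamma,q)$,*
$$|B(\lambda)|_m\le\gamma\varphi(\lambda)+\frac{Cm}{\sqrt{n\lambda}},\qquad\big|\sqrt{\mathcal D_x(\lambda)}\big|_m\le Cm\sqrt{1+\mathcal D(\lambda)},\qquad\mathbb E\,\mathcal N_x(\lambda)\le\mathcal N(\lambda).$$
*If $T$ has no eigenvalue in $[\lambda/4,2\lambda]$, then $T_x$ has one in $(\lambda/2,\lambda]$ with probability at most $25\,\mathcal D(\lambda)/(n\lambda)$.*

We use the grid $\lambda_j=2^{-j}$, $0\le j\le J=\lfloor\log_2n\rfloor$. Let $v$ be a profile with exponent $\beta$, which may depend on the inputs $x_1,\dots,x_n$. Define the thresholds
$$\mathcal S_v(\lambda)^2=48\gamma^2c_\beta\,\frac{\mathcal D_x(\lambda)+v(\lambda)}{n\lambda},\qquad c_\beta=\sum_{j\in\mathbb Z}2^{-(1-\beta)|j|}\ge3.$$
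Let $O$ consist of $J$ and of those $j<J$ for which $T_x$ has an eigenvalue in $(\lambda_j/2,\lambda_j]$.

**Proposition 4.2.** *There is a random variable $R\ge0$ such that $Z(\lambda_j)\le\mathcal S_v(\lambda_j)+R$ for all $j\le J$. Conditionally on the inputs,*
$$\mathbb P(R>0\mid x)\le\sum_{j\in O}e^{-v(\lambda_j)},\qquad\mathbb E(R^2\mid x)\le\frac{48\gamma^2}n\sum_{j=0}^J\frac{e^{-v(\lambda_j)}}{\lambda_j}.$$

### 4.2. Testing bounds

For $\|f\|\le1$, let $\mathbb P_f$ be the law of the sample when $x\sim\rho_X$ and $y=\pm2$ with conditional probabilities $\frac12(1\pm f(x)/2)$. The regression function is then $f$.

The first bound is a form of Assouad's lemma, cf. [24].

**Lemma 4.3.** *Let $I$ be a set of $m\ge1$ indices. Let $a>0$ satisfy $ma^2\le1$ and $na^2t_i\le1/64$ for $i\in I$. For every estimator $\hat f$ there is $f=a\sum_{i\in I}\pm e_i$ with*
$$\mathbb P_f\big(\|\hat f-f\|\ge a\sqrt{m/8}\big)>1/4.$$

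The second uses the mixture method of Ingster and Suslina [14]. For a single alternative it is the argument behind the adaptation bounds of Lepskii [17] and Brown and Low [7].

**Lemma 4.4.** *Let $I$ be finite and nonempty, let $f_i=a_ie_i$ with $0<a_i\le1$, and put $\Sigma=\sum_{i\in I}e^{-na_i^2t_i/4}$. For every event $\Omega$,*
$$\min_{i\in I}\mathbb P_{f_i}(\Omega)\le\mathbb P_0(\Omega)+\sqrt{\mathbb P_0(\Omega)/\Sigma}.$$

## 5. Choice of the regularization parameter

### 5.1. A priori choice

Suppose that $w\ge1$ and that $w(\lambda)/\lambda$ is non-increasing and grows by at most a factor $4$ when $\lambda$ is halved. This holds for profiles, for $\log(e+\mathcal N)$, and for the sum of either with $\mathcal D$. Then
$$\min_{j\le J}\left\{\varphi(\lambda_j)+\sqrt{\frac{w(\lambda_j)}{n\lambda_j}}\right\}\le3e_n(\varphi,w).\tag{5}$$
Indeed, for $\lambda\ge\lambda_J$ we take the grid point in $(\lambda/2,\lambda]$. For $\lambda<\lambda_J<2/n$ we take $\lambda_J$ and use $\varphi(\lambda_J)\le1\le\sqrt{2w(\lambda)/(n\lambda)}$.

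Given the inputs, the $\varepsilon_l$ are independent and centered, with variance at most $4$. Hence $\mathbb E(Z(\lambda)^2\mid x)\le4\gamma^2\mathcal D_x(\lambda)/(n\lambda)$. Together with (4), (5) and Proposition 4.1, this proves the following.

**Corollary 5.1.** *For every $\varphi\in\Phi_q$ there is a grid point $\lambda$ such that, for all $\rho\in\mathcal P(\varphi)$,*
$$\big(\mathbb E\|f^\dagger-f_z^\lambda\|^2\big)^{1/2}\le C(\gamma,q)\,e_n(\varphi,1+\mathcal D).$$

### 5.2. Adaptive choice

We apply the balancing principle with the thresholds $\mathcal S_v$:
$$\hat\lambda=\max\big\{\lambda_i:\ \|f_z^{\lambda_i}-f_z^{\lambda_j}\|\le5\mathcal S_v(\lambda_j),\ j=i,\dots,J\big\}.\tag{6}$$
The following deterministic step is standard, apart from the remainder $R$.

**Lemma 5.2.** *With $B_j=B(\lambda_j)$ and $\mathcal S_j=\mathcal S_v(\lambda_j)$,*
$$\|f^\dagger-f_z^{\hat\lambda}\|\le14\min_{k\le J}\max(B_k,\mathcal S_k)+5R.$$

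*Proof.* We have $B_{j+1}\le B_j$ and $\mathcal S_j\le\mathcal S_{j+1}\le2\mathcal S_j$. Let $j_*$ be the first index with $B_j\le\mathcal S_j$, or $J$ if there is none. Then
$$\max(B_{j_*},\mathcal S_{j_*})\le2\max(B_k,\mathcal S_k)\qquad\text{for all }k.$$
For $k\ge j_*$ this follows from monotonicity and the definition of $j_*$. For $k<j_*$ we use $\mathcal S_{j_*}\le2\mathcal S_{j_*-1}<2B_{j_*-1}\le2B_k$.

Write $\hat\lambda=\lambda_i$. If $i\le j_*$, then (4) and (6) bound the error by $6\mathcal S_{j_*}+B_{j_*}+R$. If $i>j_*$, the index $i-1$ fails the test in (6). So for some $j\ge i$,
$$5\mathcal S_j<\|f_z^{\lambda_{i-1}}-f_z^{\lambda_j}\|\le4\mathcal S_j+2R.$$
Hence $\mathcal S_i<2R$, and the error is at most $2\mathcal S_i+R\le5R$. ∎

**Theorem 5.3.** *Let the scheme satisfy (3), and let $\varphi\in\Phi_q$, $\rho\in\mathcal P(\varphi)$ and $n\ge1$. Use the rule (6) with $\beta=1/2$. The following hold with $C=C(\gamma,q)$.*

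1. *Let $0<\eta<1$ and $v(\lambda)=2\log(e^2+3\mathcal N_x(\lambda))+\log(1/\eta)$. With probability at least $1-\eta$,*
$$\|f^\dagger-f_z^{\hat\lambda}\|\le C\,e_n\big(\varphi,\ \mathcal D+\log(e+\mathcal N)\big)\log\frac4\eta.$$
2. *Let $v(\lambda)=2\log(e^2/\lambda)$. Then*
$$\big(\mathbb E\|f^\dagger-f_z^{\hat\lambda}\|^2\big)^{1/2}\le C\,e_n\big(\varphi,\ \mathcal D+\log(e/\lambda)\big).$$

*Proof.* Both functions $v$ are non-increasing and at least $4$. For $a\ge1$ they satisfy $v(\lambda/a)\le v(\lambda)+2\log a\le\sqrt a\,v(\lambda)$. Thus they are profiles with exponent $1/2$.

For the first assertion, let $j<J$ be the $l$-th smallest element of $O$. At least $l$ eigenvalues of $T_x$ exceed $\lambda_j/2$, so $3\mathcal N_x(\lambda_j)\ge l$. Proposition 4.2 gives
$$\mathbb P(R>0)\le\eta\Big(e^{-4}+\sum_{l\ge1}(e^2+l)^{-2}\Big)\le\eta/4.$$
Let $\lambda$ be the grid point that minimizes the left side of (5) for $w=\mathcal D+\log(e+\mathcal N)$, and put $m=\log(4/\eta)$. By Markov's inequality, each of the inequalities
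$$B(\lambda)\le e|B(\lambda)|_m,\qquad\sqrt{\mathcal D_x(\lambda)}\le e\big|\sqrt{\mathcal D_x(\lambda)}\big|_m,\qquad\mathcal N_x(\lambda)\le4\mathcal N(\lambda)/\eta$$
fails with probability at most $\eta/4$. The last one implies $v(\lambda)\le Cm\log(e+\mathcal N(\lambda))$. Now apply Proposition 4.1 and Lemma 5.2.

For the second assertion, Proposition 4.2 gives $\mathbb ER^2\le48\gamma^2n^{-1}\sum_j\lambda_j\le96\gamma^2/n$. Since $e_n(\varphi,w)^2\ge1/n$ whenever $w\ge1$, the claim follows from Lemma 5.2, Proposition 4.1 with $m=2$, and (5). ∎

Neither rule uses $\varphi$ or $\rho_X$. Since $\mathcal D+\log(e+\mathcal N)\le1+2\mathcal N$, the first bound is never of larger order than that of [20].

### 5.3. The attainable bounds

We now admit arbitrary estimators. They may be randomized and may depend on $\rho_X$ and $w$.

**Definition 5.4.** A profile $w$ is *attainable a priori* if there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $\varphi\in\Phi_q$, some estimator satisfies
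$$\mathbb P\big(\|\hat f-f^\dagger\|\le Ce_n(\varphi,w)\big)\ge3/4\qquad\text{for all }\rho\in\mathcal P(\varphi).$$
It is *attainable adaptively* if the estimator can be chosen independently of $\varphi$. It is *attainable adaptively in mean square* if such an estimator satisfies $\mathbb E\|\hat f-f^\dagger\|^2\le C^2e_n(\varphi,w)^2$ instead.

Each notion implies the preceding one, by Chebyshev's inequality in the last case.

**Theorem 5.5.** *For every kernel and marginal as in Section 2.1, and every profile $w$, the following hold.*

1. *The profile is attainable a priori if and only if $\mathcal D\lesssim w$.*
2. *It is attainable adaptively if and only if $\mathcal D\lesssim w$ and*
$$\sum_{i=1}^\infty e^{-Aw(t_i)}<\infty\qquad\text{for some }A>0.\tag{7}$$
3. *It is attainable adaptively in mean square if $\mathcal D(\lambda)+\log(e/\lambda)\lesssim w(\lambda)$, and only if $\mathcal D\lesssim w$ and $\log(e/t_i)\lesssim w(t_i)$.*

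*Proof of sufficiency.* Items 1 and 3 follow from Corollary 5.1 and Theorem 5.3. For Item 2 we use (6) with $v=A'w$ and a large constant $A'$.

Call $j<J$ regular if some $t_i$ lies in $[\lambda_j/4,2\lambda_j]$. In that case $w(\lambda_j)\ge w(t_i)/4$, and each $i$ serves at most four indices $j$. By Proposition 4.1, any other $j<J$ belongs to $O$ with probability at most $Cw(\lambda_j)/(n\lambda_j)$. Since $\sum_{j\le J}(n\lambda_j)^{-1}\le2$, Proposition 4.2 yields
$$\mathbb P(R>0)\le e^{-A'}+4\sum_ie^{-A'w(t_i)/4}+2C\sup_{u\ge1}ue^{-A'u}.$$
The right side does not depend on $n$. By (7) and dominated convergence, it tends to zero as $A'\to\infty$. We fix $A'$ so that it is at most $1/8$.

By Proposition 4.1 and (5), the minimum in Lemma 5.2 has second moment at most $Ce_n(\varphi,w)^2$. Chebyshev's inequality completes this part.

*Proof of necessity.* Let $C$ be the constant in Definition 5.4. Choose $\delta\in(0,1]$ with $C\delta^q\le1/8$, and put $A_0=(8C/\delta)^2$.

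For $0<b\le\lambda^q$, the function $\varphi_{\lambda,b}(t)=b(t/\lambda)^q$ belongs to $\Phi_q$. Its source set contains every $f\in\operatorname{span}\{e_i:t_i\ge\lambda\}$ with $\|f\|\le b$. Evaluating the infimum at $\delta\lambda$ gives $e_n(\varphi_{\lambda,b},w)\le\delta^qb+\delta^{-1}\sqrt{w(\lambda)/(n\lambda)}$. Therefore
$$b^2\ge\frac{A_0w(\lambda)}{n\lambda}\quad\Longrightarrow\quad Ce_n(\varphi_{\lambda,b},w)\le\frac b4.\tag{8}$$
In each application below, finitely many values of $\lambda$ are fixed first and $b$ is a multiple of $n^{-1/2}$. Thus $b\le\lambda^q$ holds for large $n$.

*Item 1.* Suppose that $[\lambda,2\lambda)$ contains $m\ge1$ eigenvalues. Put $a^2=1/(128n\lambda)$ and $b=a\sqrt m$. By Lemma 4.3, every estimator has error at least $b/\sqrt8>b/4$, with probability above $1/4$, for some distribution in $\mathcal P(\varphi_{\lambda,b})$. So the premise of (8) fails, which means $m<128A_0w(\lambda)$. Summing over dyadic intervals and using (1) gives
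$$\mathcal D(\lambda)\lesssim\sum_{j\ge0}w(2^{-j})\min\big(2^j\lambda,(2^j\lambda)^{-1}\big)\lesssim w(\lambda).$$
The last step uses $\beta<1$.

*Item 2.* Fix a finite set $I$ and put
$$b_0^2=\frac{A_0w(1)}n,\qquad a_i^2=\frac{A_0w(t_i)}{nt_i}\ge b_0^2,\qquad f_i=a_ie_i\quad(i\in I).$$
Let $\Omega=\{\|\hat f\|>b_0/2\}$. Applying (8) to $\varphi_{1,b_0}$ gives $\mathbb P_0(\Omega)\le1/4$. Applying it to $\varphi_{t_i,a_i}$ gives $\mathbb P_{f_i}(\Omega)\ge3/4$. Lemma 4.4 then forces $\Sigma\le1$. Since $I$ was arbitrary,
$$\sum_{i=1}^\infty e^{-A_0w(t_i)/4}\le1.$$

*Item 3.* Use the same $b_0$ and $f_i$, with $I=\{i\}$ and $\Omega=\{\|\hat f\|\ge a_i/2\}$. By (8) and Chebyshev's inequality,
$$\mathbb P_{f_i}(\Omega)\ge\frac34,\qquad\mathbb P_0(\Omega)\le\frac{b_0^2}{4a_i^2}\le\frac14\min\big(1,w(1)t_i\big).$$
Lemma 4.4 gives $e^{A_0w(t_i)/4}\ge1/(w(1)t_i)$. As $w\ge1$, this implies $\log(e/t_i)\lesssim w(t_i)$. ∎

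**Corollary 5.6.** *Let $w$ be a non-increasing profile. It is attainable adaptively if and only if*
$$w(\lambda)\gtrsim-\lambda\mathcal N'(\lambda)+\log(e+\mathcal N(\lambda)).$$
*If moreover $\log(e/t_{i+1})\lesssim\log(e/t_i)$, then it is attainable adaptively in mean square if and only if $w(\lambda)\gtrsim-\lambda\mathcal N'(\lambda)+\log(e/\lambda)$.*

*Proof.* Sufficiency is Theorem 5.3. Conversely, (7) and monotonicity give $ke^{-Aw(t_k)}\lesssim1$. Hence $\log(e+k(\lambda))\lesssim w(\lambda)$, and by (2),
$$\log(e+\mathcal N)\le\log(e+k)+2\mathcal D\lesssim w.$$
In the mean square case, for $t_{i+1}<\lambda\le t_i$ we have $w(\lambda)\ge w(t_i)\gtrsim\log(e/t_{i+1})\ge\log(e/\lambda)$. ∎

Thus the first rule of Theorem 5.3 attains every non-increasing profile that any algorithm attains adaptively, even an algorithm that knows $\rho_X$.

**Example 5.7.** Let $t_i\asymp e^{-i^\alpha}$ with $0<\alpha\le1$. Then $\mathcal N(\lambda)\asymp\log^{1/\alpha}(e/\lambda)$ and $\mathcal D(\lambda)\asymp\log^{1/\alpha-1}(e/\lambda)$, so $\mathcal D(t_i)\asymp i^{1-\alpha}$. The best a priori profile is attainable adaptively exactly when $\alpha<1$, and adaptively in mean square exactly when $\alpha\le1/2$.

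## 6. The Gaussian kernel

### 6.1. Sharp rates

The proof of Theorem 5.5 uses source sets of small radius. Here the radius is one, and only the exponent in $\varphi(t)=t^s$ is unknown. In the notation of [20], $s=r-1/2$.

Fix $0<s_0<s_1$. For a positive sequence $(p_n)$ we consider the bound
$$\|\hat f-f^\dagger\|\le C\Big(\frac{p_n}n\Big)^{s/(2s+1)}.\tag{9}$$
It is required with one constant $C$, for all large $n$, uniformly in $s\in[s_0,s_1]$ and $\rho\in\mathcal P(t^s)$. Put $L=\log n$ and $\ell=\log\log n$.

**Theorem 6.1.** *Under Assumption 2.1, estimators satisfying (9) exist if and only if $p_n\gtrsim P_n$, where $P_n$ is as follows.*

| Sense of (9) | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $s$ known, probability $3/4$ or root mean square | $1$ | $L/\ell^2$ | $L^{d-1}/\ell^d$ |
| $s$ unknown, probability $3/4$ | $\ell$ | $L/\ell^2$ | $L^{d-1}/\ell^d$ |
| $s$ unknown, root mean square | $L$ | $L$ | $L^{d-1}/\ell^d$ |

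*The last two rows are attained by the rules of Theorem 5.3, for any scheme satisfying (3) with $q=s_1$.*

*Proof.* For the upper bounds, evaluate $e_n$ at $\lambda=(P_n/n)^{1/(2s+1)}$, where $\log(1/\lambda)\asymp L$ uniformly in $s$. Then apply Proposition 2.2, Corollary 5.1 and Theorem 5.3.

For the lower bounds, suppose that (9) holds and that $p_n=o(P_n)$ along a subsequence. We work along that subsequence.

*First row.* Let $d\ge2$, fix any $s$, and take $\lambda$ as above. For a small $c\in(0,1]$, Proposition 2.2 provides $m=\lfloor cP_n\rfloor$ eigenvalues in $[\lambda,C_1\lambda]$. Put $a^2=1/(64C_1n\lambda)$. Then $ma^2\le\lambda^{2s}$, so the functions in Lemma 4.3 lie in the source set. Since $a\sqrt m\asymp\lambda^s$, the lemma contradicts (9).

For $d=1$, Proposition 2.2(4) provides an eigenvalue $t$ and an exponent $s\in[s_0,s_1]$ with $t^{2s+1}=1/n$. We apply Lemma 4.3 with $m=1$ and $a=t^s/8$.

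These lower bounds also hold for unknown $s$. It remains to treat the entries $P_n=\ell$ and $P_n=L$.

*Remaining entries.* Fix $s'\in(s_0,s_1)$ and exponents $1/(2s'+1)<\alpha<\alpha'<1/(2s_0+1)$. Let $I$ index the eigenvalues in $[n^{-\alpha'},n^{-\alpha}]$, so that $|I|\gtrsim L/\ell$. For a constant $\theta>0$, define $s_i$ by
$$t_i^{2s_i+1}=\theta P_n/n\qquad(i\in I).$$
For large $n$, all $s_i$ lie in $[s_0,s']$. The function $f_i=t_i^{s_i}e_i$ belongs to the source set with exponent $s_i$, and
$$\|f_i\|=(\theta P_n/n)^{s_i/(2s_i+1)}\ge b:=(\theta P_n/n)^{s'/(2s'+1)}.$$

Let $\Omega=\{\|\hat f\|\ge b/2\}$. At $s=s_i$ the right side of (9) is $o(\|f_i\|)$, uniformly in $i$. Hence $\mathbb P_{f_i}(\Omega)\ge3/4$ for large $n$.

At $s=s_1$ the right side of (9) is eventually at most $bn^{-\delta}/2$, where
$$\delta=\frac12\Big(\frac{s_1}{2s_1+1}-\frac{s'}{2s'+1}\Big)>0.$$
Hence $\mathbb P_0(\Omega)\le1/4$ in the second row, and $\mathbb P_0(\Omega)\le n^{-2\delta}$ in the third.

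In Lemma 4.4 we have $\Sigma=|I|e^{-\theta P_n/4}$. For $P_n=\ell$, the choice $\theta=1$ gives $\Sigma\gtrsim L^{3/4}/\ell\to\infty$. For $P_n=L$, the choice $\theta=4\delta$ gives $\Sigma\ge n^{-\delta}$. In both cases $\mathbb P_0(\Omega)/\Sigma\to0$, which contradicts the lemma. ∎

**Remark 6.2.** For $d=1$ the proof uses only Items 2 and 4 of Proposition 2.2 and the bound $\log\mathcal N\lesssim\log\Lambda$. The first column therefore also holds whenever $t_i\asymp e^{-bi}$, which is the setting of [20, Thm. 5.3]. There [20, Cor. 5.2] gives $p_n=\log n$. At fixed confidence this can be lowered adaptively to $\log\log n$, and no further.

The first column also covers, after scaling, the kernel $xt+e^{-8(x-t)^2}$ with uniform inputs used in [20, Sect. 6]. Indeed, adding a positive operator of rank one changes the number of eigenvalues in any interval by at most one.

### 6.2. Comparison with balancing by the effective dimension

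Under Assumption 2.1, the bound $e_n(t^s,\mathcal N)$ corresponds to $p_n=(L/\ell)^d$. For $d\ge2$ this exceeds the optimal value at fixed confidence by a factor of order $\log n$. For $d=1$ it exceeds the second row but falls below the third, so no algorithm attains it adaptively in mean square.

The loss at fixed confidence is caused by the thresholds, and a better analysis cannot remove it. To see this, replace $\mathcal S_v$ in (6) by $\mathcal S(\lambda)=C_0\sqrt{\mathcal N(\lambda)/(n\lambda)}$, as in [20, (29)]. For a small eigenvalue $t=t_i$ take
$$n=\lceil\mathcal N(t)t^{-2s-1}\rceil,\qquad f^\dagger=\theta t^se_i,\qquad y=f^\dagger(x),$$
with $0<\theta\le1$. Then $\mathbb E\|T_xf^\dagger\|^2\le\theta^2t^{2s}(t^2+t/n)\le2\theta^2t^{2s+2}$. By (3), with probability at least $3/4$,
$$\|f_z^\lambda\|\le3\gamma\theta t^s\min(1,t/\lambda)\qquad\text{for all }\lambda.$$
Since $\mathcal N$ decreases and $\lambda\mathcal N(\lambda)$ increases, $\mathcal S(\lambda)\ge\mathcal S(t)\min(1,t/\lambda)$, and $\mathcal S(t)\asymp t^s$. For a small fixed $\theta$, all comparisons therefore pass and $\hat\lambda=1$. The error is then at least
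$$\theta t^s(1-3\gamma t)\asymp\big(\mathcal N(t)/n\big)^{s/(2s+1)}.$$
So along these sample sizes the rule does incur the error given by the effective dimension.

## 7. Appendix

We use two concentration inequalities. Let $\zeta_l$ be independent copies of a Hilbert space valued variable $\zeta$ with $\|\zeta\|\le b$ and $\mathbb E\|\zeta\|^2\le\sigma^2$. Integrating the tail bound in [8, Prop. 2] gives, with an absolute constant $C$,
$$\Big|\,\big\|\tfrac1n\textstyle\sum_l\zeta_l-\mathbb E\zeta\big\|\,\Big|_m\le Cm\Big(\dfrac\sigma{\sqrt n}+\dfrac bn\Big),\qquad m\ge1.\tag{10}$$

Next, given the inputs, each $\varepsilon_l$ is centered and lies in an interval of length $4$. Thus $\mathbb E(e^{u^\top\varepsilon}\mid x)\le e^{2|u|^2}$ for $u\in\mathbb R^n$. Let $0\le M\le I$ be a matrix depending only on the inputs. The quadratic form inequality of Hsu et al. [13, Thm. 2.1] implies
$$\mathbb P\big(\varepsilon^\top M\varepsilon>8\operatorname{Tr}M+12\tau\mid x\big)\le e^{-\tau},\qquad\tau>0.\tag{11}$$

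*Proof of Proposition 4.1.* Put $\Delta=T_x-T$, $G=(T+\lambda)^{-1}$ and $G_x=(T_x+\lambda)^{-1}$.

*The approximation error.* The definition of $\Phi_q$ gives $\|\lambda^qG^qf^\dagger\|\le\varphi(\lambda)$. Let $f_u=e^{-uT}f^\dagger$. Then $\|f_u\|\le1$, and the spectral theorem gives $\int_0^\infty\|f_u\|_\rho^2\,du\le1/2$. By Duhamel's formula,
$$\|(e^{-\tau T_x}-e^{-\tau T})f^\dagger\|\le\int_0^\tau\|\Delta f_u\|\,du.$$
Apply (10) to $\zeta=f_u(x)K_x$, with $b=1$ and $\sigma=\|f_u\|_\rho$. By the Minkowski and Cauchy–Schwarz inequalities, the integral has $m$-th moment norm at most $Cm(\sqrt{\tau/n}+\tau/n)$.

We average this estimate by means of
$$\Big(\frac\lambda{t+\lambda}\Big)^q=\frac1{\Gamma(q)}\int_0^\infty u^{q-1}e^{-u}e^{-ut/\lambda}\,du.$$
Since $n\lambda\ge1$, this proves the bound for $B$.

*The local dimension.* We have $G_x=G-G_x\Delta G$ and $\|T_x^{1/2}G_x\|\le1/(2\sqrt\lambda)$. Therefore
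$$\sqrt{\mathcal D_x(\lambda)}=\sqrt\lambda\,\|T_x^{1/2}G_x\|_{HS}\le\Big(\frac1n\sum_l\lambda\|GK_{x_l}\|^2\Big)^{1/2}+\frac12\|\Delta G\|_{HS}.$$
The variable $\lambda\|GK_x\|^2$ has mean $\mathcal D(\lambda)$. Both this variable and $\|(K_x\otimes K_x)G\|_{HS}$ are bounded by $1/\lambda$ and have second moment at most $\mathcal D(\lambda)/\lambda$. Two applications of (10) prove the bound for $\mathcal D_x$. We also obtain
$$\mathbb E\|\Delta G\|_{HS}^2\le\mathcal D(\lambda)/(n\lambda).\tag{12}$$

*The effective dimension.* We have $\mathcal N_x-\mathcal N=\lambda\operatorname{Tr}(G\Delta G)-\lambda\operatorname{Tr}(G\Delta G_x\Delta G)$. The first trace is centered and the second is non-negative.

*Eigenvalues in a gap.* Let $T_xf=\hat tf$ with $\|f\|=1$ and $\hat t\in(\lambda/2,\lambda]$. Then $G\Delta f=G(\hat t-T)f$. For $t\ge0$ outside $[\lambda/4,2\lambda]$ we have $|\hat t-t|/(t+\lambda)\ge1/5$. Under the stated condition this gives $\|\Delta G\|_{HS}\ge1/5$, and (12) completes the proof. ∎

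*Proof of Proposition 4.2.* Let $\hat t_i$ and $u_i$ be the eigenvalues and Euclidean orthonormal eigenvectors of the matrix $(K(x_l,x_{l'})/n)$, and put $\xi_i=u_i^\top\varepsilon$. Then
$$Z(\lambda)^2=\frac{\gamma^2}{n\lambda}\sum_i\psi(\hat t_i/\lambda)\,\xi_i^2.$$
Let $I_j=(\lambda_j/2,\lambda_j]$ for $j<J$, and $I_J=(0,\lambda_J]$. Define
$$Q_j=\sum_{\hat t_i\in I_j}\frac{\hat t_i}{\lambda_j}\xi_i^2,\qquad d_j=\sum_{\hat t_i\in I_j}\frac{\hat t_i}{\lambda_j},\qquad Y_j=\big(Q_j-8d_j-12v(\lambda_j)\big)_+.$$
Then $Y_j=0$ for $j\notin O$. By (11),
$$\mathbb P(Y_j>0\mid x)\le e^{-v(\lambda_j)},\qquad\mathbb E(Y_j\mid x)\le12e^{-v(\lambda_j)}.$$

For $t\in I_j$ and $k\le J$, (1) shows that $\psi(t/\lambda_k)$ lies between $1/4$ and $4$ times $2^{-|j-k|}t/\lambda_j$. Hence
$$\frac{n\lambda_k}{\gamma^2}Z(\lambda_k)^2\le4\sum_j2^{-|j-k|}Q_j\le128\,\mathcal D_x(\lambda_k)+48c_\beta v(\lambda_k)+4\sum_j2^{-|j-k|}Y_j.$$
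We have $128\le48c_\beta$ and $2^{-|j-k|}/\lambda_k\le1/\lambda_j$. All assertions follow with $R^2=4\gamma^2n^{-1}\sum_jY_j/\lambda_j$. ∎

*Proof of Lemma 4.3.* Relative to the case $f=0$, one observation has density $1+yf(x)/4\ge1/2$. If $f$ and $f'$ differ only in the $i$-th sign, the $\chi^2$-divergence for one observation is at most $\|f-f'\|_\rho^2/2=2a^2t_i$. The Kullback–Leibler divergence of the samples is thus at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Draw the signs uniformly, and estimate them by the signs of $\langle\hat f,e_i\rangle$. The number $W\le m$ of wrong signs has mean at least $7m/16$. Thus $W\ge m/8$ with probability at least $5/16$. Finally, $\|\hat f-f\|^2\ge a^2W$. ∎

*Proof of Lemma 4.4.* The likelihood ratios $\mathcal L_i=d\mathbb P_{f_i}/d\mathbb P_0$ satisfy
$$\mathbb E_0\mathcal L_i\mathcal L_j=\big(1+\langle f_i,f_j\rangle_\rho/4\big)^n.$$
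They are therefore uncorrelated, with variances at most $e^{na_i^2t_i/4}$. With the weights $\pi_i=e^{-na_i^2t_i/4}/\Sigma$, the mixture $\sum_i\pi_i\mathcal L_i$ has mean $1$ and variance at most $1/\Sigma$. The Cauchy–Schwarz inequality gives
$$\sum_i\pi_i\mathbb P_{f_i}(\Omega)-\mathbb P_0(\Omega)\le\sqrt{\mathbb P_0(\Omega)/\Sigma}.\qquad∎$$

*Proof of Proposition 2.2.* Item 1 is known and corresponds to the covering numbers found by Kühn [15]. For the local dimension we need each eigenvalue up to a constant factor, and then a count in short intervals.

*Step 1: the eigenvalues.* We show that $t_i\asymp t_i^*$, where $(t_i^*)$ is the non-increasing rearrangement of
$$\prod_{l=1}^d\frac{(\omega/2)^{k_l}}{k_l!},\qquad k\in\mathbb N_0^d.\tag{13}$$
The $t_i$ are the eigenvalues on $L_2(dx)$ of a kernel $\chi(x)e^{2\omega x\cdot x'}\chi(x')$, with $\chi$ bounded above and away from zero. By the min–max principle we may drop $\chi$. What remains is the $d$-fold tensor power of $EE^*$, where $E:\ell_2\to L_2(-1,1)$ maps the $k$-th unit vector to $c_kx^k$, with $c_k^2=(2\omega)^k/k!$.

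The monic Legendre polynomials $p_k$ are orthogonal, with $\|p_k\|_{L_2}^2\asymp4^{-k}$. They satisfy the classical identities
$$p_k=\sum_{2l\le k}\frac{(-1)^lk!}{2^ll!(k-2l)!}\,\frac{(2k-2l-1)!!}{(2k-1)!!}\,x^{k-2l},$$
$$x^k=\sum_{2l\le k}\frac{k!}{2^ll!(k-2l)!}\,\frac{(2k-4l+1)!!}{(2k-2l+1)!!}\,p_{k-2l}.$$
Each quotient of double factorials is at most
$$\prod_{j=1}^l(k-2l+2j)^{-1}\le\sqrt{(k-2l)!/k!}.$$
Moreover $c_k/c_{k-2l}=(2\omega)^l\sqrt{(k-2l)!/k!}$. So in both transition matrices between the systems $(c_kx^k)$ and $(c_kp_k)$, the entry linking $k$ to $k-2l$ has modulus at most $\omega^l/l!$.

Summing over diagonals, both matrices have norm at most $e^\omega$ on $\ell_2$. Thus $E=VU$, where $U$ is boundedly invertible and $V$ has the orthogonal columns $c_kp_k$. These have squared norms $\asymp(\omega/2)^k/k!$. Taking tensor powers and singular values proves the claim.

*Step 2: reduction to counting.* Let $h(u)=\log\Gamma(u+1)-u\log(\omega/2)$. As $u\to\infty$,
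$$h(u)\sim u\log u,\qquad h'(u)\sim\log u,\qquad h''(u)\sim1/u.$$
Define
$$\nu_d(\Lambda)=\#\Big\{k\in\mathbb N_0^d:\ \Lambda\le\sum_lh(k_l)\le\Lambda+1\Big\}.$$
By (1) and (13), $\mathcal D(\lambda)\asymp\sum_{j\in\mathbb Z}e^{-|j|}\nu_d(\Lambda+j)$.

The function $\nu_1$ is bounded, and $\#\{k:h(k)\le\Lambda\}\sim\Lambda/\log\Lambda$. This proves Items 2 and 4 for $d=1$. Comparison with cubes in $\mathbb N_0^d$ gives $k(\lambda)\asymp(\Lambda/\log\Lambda)^d$ for every $d$. In view of (2) and Step 1, all remaining assertions follow from
$$\nu_d(\Lambda)\asymp\Lambda^{d-1}/(\log\Lambda)^d\qquad(d\ge2,\ \Lambda\to\infty).\tag{14}$$

We have $\nu_{d+1}(\Lambda)=\sum_k\nu_d(\Lambda-h(k))$. This sum has $O(\Lambda/\log\Lambda)$ nonzero terms, and $\asymp\Lambda/\log\Lambda$ indices satisfy $0\le h(k)\le\Lambda/2$. Hence (14) follows by induction from the case $d=2$.

*Step 3: the count for $d=2$.* Put $\mu=\log\Lambda$ and $N=h^{-1}((\Lambda+1)/2)\asymp\Lambda/\mu$, where $h^{-1}$ is the inverse for large arguments. Every pair $(i,j)$ counted by $\nu_2(\Lambda)$ has a coordinate at most $N$. Up to a factor two, we may thus assume $i\le N$.

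Let $F(u)=h^{-1}(\Lambda-h(u))$, so that $F\asymp N$ on $[0,N]$. The pair $(i,j)$ is counted exactly when $j\in[F(i),F(i)+\delta_i]$, where
$$\delta_i=h^{-1}(\Lambda+1-h(i))-F(i)\asymp1/\mu$$
uniformly in $i$. Each $i$ contributes at most one pair, so the indices $i<N/\mu^2$ contribute $o(N/\mu)$.

On $[N/\mu^2,N]$, differentiation of $h(F(u))+h(u)=\Lambda$ gives $|F'|\lesssim1$ and
$$-F''=\frac{h''(u)+h''(F)F'^2}{h'(F)}.$$
Consequently $1/(N\mu)\lesssim|F''|\lesssim\mu/N$ on this interval.

We use van der Corput's estimate [11, Thm. 2.2]. It states that if $\tau\le|f''|\le A\tau$ on an interval of length at most $N$, then the sum of $e^{2\pi\mathrm if(i)}$ over the integers in that interval is $O(AN\sqrt\tau+\tau^{-1/2})$. For $f=rF$ with an integer $r\ge1$, we obtain
$$\sigma_r:=\Big|\sum_{N/\mu^2\le i\le N}e^{2\pi\mathrm irF(i)}\Big|\lesssim\mu^2\sqrt{rN}.$$

Let $N'\sim N$ be the number of terms in this sum. By the Erdős–Turán inequality [16, Ch. 2, Thm. 2.5], the number of these $i$ for which $F(i)$ modulo one lies in a given arc of length $\delta$ is
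$$\delta N'+O\Big(\frac NH+\sum_{r\le H}\frac{\sigma_r}r\Big)$$
for every integer $H\ge1$. With $H=\lceil N^{1/3}\rceil$, the remainder is $O(\mu^2N^{2/3})=o(N/\mu)$.

We apply this to the arcs $[-\delta,0]$ with $\delta=\min_i\delta_i$ and $\delta=\max_i\delta_i$. This gives $\nu_2(\Lambda)\asymp N/\mu\asymp\Lambda/(\log\Lambda)^2$, which proves (14). ∎
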